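# THE SIZE OF INTEGER COSTS WITH PRESCRIBED OPTIMAL TRANSPORTATION BASES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A transportation problem $(C,M)$ consists of a real $m\times n$ cost matrix $C=\{c_{ij}\}$ and a list $M$ of positive supplies $a_i$ and demands $b_j$ with equal totals. One minimizes $\sum c_{ij}x_{ij}$ subject to

$$x_{ij}\ge 0,\qquad \sum_j x_{ij}=a_i,\qquad \sum_i x_{ij}=b_j .$$

Throughout the paper $2\le m\le n$, logarithms are to base 2, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

Grabowski and Szwarc [7] solve this problem by moving through the *optimal bases* of $C$, that is, the bases whose reduced costs are all nonnegative. These bases do not depend on $M$. To remove degeneracy they replace $C$ by $W=C+E$, where the entries of $E$ are $\delta h,\delta h^2,\dots,\delta h^{mn}$. Their theorem 6 justifies the replacement by showing that $W$ represents $C$ in the following sense:

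*$C'$ represents $C$ if every optimal basis of $C'$ is also optimal for $C$.*

We ask how small the numbers in such a replacement can be made when the whole matrix may be changed. Let $H(m,n)$ be the least number such that every real $m\times n$ matrix is represented by an integer matrix with entries of modulus at most $H(m,n)$. We prove that there is an absolute constant $m_0$ such that

$$\Big(\frac{\sqrt m}{10}\Big)^{mn}\le H(m,n)\le\big(\sqrt{2m+1}\,\big)^{(m-1)(n-1)}\qquad\text{for all } n\ge m\ge m_0. \tag{1}$$

The upper bound (theorem 2) is the usual determinant estimate. The lower bound (theorem 6) is the main result. It shows that this estimate is right up to a constant factor in the base, and that numbers of size $h^{mn}$ do not suffice for any fixed $h$.

Moreover, in every integer matrix representing our example, all but at most $13n\sqrt m$ entries exceed the lower bound in modulus. Hence the worst case requires $\frac12m^2n^2\log m+O(m^2n^2)$ binary digits in total (corollary 2). Exponential growth in $n$ already occurs for three rows (theorem 7).

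The closest earlier results concern threshold functions. For $N$ variables, integer weights of size $N^{N/2}2^{O(N)}$ suffice [11]. Håstad [8] and Alon and Vu [2] showed that weights of size $N^{N/2}2^{-O(N)}$ can be necessary. Section 5 is a variant of their construction. Frank and Tardos [6] reduce a rational objective function in $N$ zero-one variables to $O(N^3)$ digits per coefficient in polynomial time. Bounds for objective functions on an integer box are given in [5], and weights realizing the signs of all cycles of a digraph are studied in [10]. These works preserve every comparison of the kind considered, whereas we preserve only optimality.

For a requirement of the latter kind, Bernstein, Bodwin and Wein [3] showed that preserving the shortest paths of a graph can force weights exponential in the number of vertices. The exponent in (1) is instead the number of arcs, multiplied by a logarithm. Counting does not lead to (1). The enumeration in [1] gives $H(m,n)\ge n^{m-1-o(1)}$ for fixed $m$, and by the upper bound of Santos [12] such a count cannot give more than $(mn)^{O(m)}$.

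Sections 2 and 3 contain the preliminaries and the upper bound. In section 4 we show that the Dantzig bases of [7] can compare sums over Young diagrams with prescribed thresholds. Sections 5 and 6 use these comparisons to gain a factor of order $\sqrt m$ per entry of the matrix. The lower bounds are proved in sections 7 and 8, and section 9 gives other interpretations.

**2. Notation and definitions.** Rows and columns are called *lines*. We regard a node $(i,j)$ as the edge joining row $i$ to column $j$ in a complete bipartite graph. A *basis* is a spanning tree of this graph.

The *zero matrix* $\{c^B_{ij}\}$ of a basis $B$ is the unique matrix $\{c_{ij}+u_i+v_j\}$ that vanishes on $B$. The basis is *optimal* if this matrix is nonnegative. The same terms apply to submatrices.

A *cycle sum* is the sum of the entries along a cycle, taken with alternating signs. It is unchanged when constants are added to lines. For a node $e\notin B$, the number $c^B_e$ is the sum along the cycle in $B+e$, with the plus sign at $e$.

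A matrix is *of property A* if none of its cycle sums is zero. Such matrices form the complement of finitely many hyperplanes, so they are dense. We use one result of [7] (corollary 7 and theorem 19):

$(*)$ *Every $m\times n$ matrix has at least $\binom{m+n-2}{m-1}$ optimal bases, and a matrix of property A has exactly this number.*

THEOREM 1. *Let $C$ be of property A and let $C'$ represent $C$. Then corresponding submatrices of $C$ and $C'$ have the same optimal bases. If $B$ is such a basis, then $c'^B_e>0$ for every node $e\notin B$ of the submatrix.*

Proof. By $(*)$, the full matrices have the same optimal bases. For the first assertion it therefore suffices to show that a basis $B$ of a submatrix is optimal if and only if it is contained in an optimal basis of the full matrix.

If $B\subset\bar B$ and $\bar B$ is optimal, the zero matrix of $\bar B$ restricts to that of $B$, so $B$ is optimal. Conversely, let $B$ be optimal, and adjoin the missing lines one at a time. For each new line, choose its constant so that its least reduced entry in the lines already present is zero, and add a node with this zero entry to the basis. The result is an optimal basis containing $B$.

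Now suppose that $B$ is optimal, $e\notin B$ and $c'^B_e=0$. Let $f$ be a neighbor of $e$ on the cycle in $B+e$. For $C'$, the basis $B+e-f$ has the same zero matrix as $B$. It is thus optimal for the submatrix of $C'$, and hence for that of $C$. But $c_f^{B+e-f}=-c^B_e<0$, a contradiction. Q. e. d.

**3. An upper bound.** The following argument is standard (compare [11]).

THEOREM 2. *For every real $m\times n$ matrix there is an integer matrix with the same optimal bases and with entries of modulus at most $(2m+1)^{(m-1)(n-1)/2}$.*

Proof. Let $C$ be the given matrix. We may assume that its first row and first column vanish. We seek a matrix of the same form, so there are $N=(m-1)(n-1)$ unknowns. For each cycle, choose the signs so that its sum in $C$ is nonnegative. Require the sum in the unknown matrix to be $0$ if it is $0$ in $C$, and at least $1$ otherwise.

A large multiple of $C$ satisfies this system. The system has rank $N$, because each unknown is itself a cycle sum. Its solution set therefore has a vertex $A^{-1}b$. Here $A$ is a nonsingular $N\times N$ matrix, and each row of $(A\,|\,b)$ has at most $2m+1$ nonzero entries, all equal to $\pm1$.

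The coordinates of $|\det A|\,A^{-1}b$ are, up to sign, minors of $(A\,|\,b)$. They are integers, and Hadamard's inequality bounds them by $(2m+1)^{N/2}$. In the resulting matrix every cycle sum has the same sign as in $C$. Q. e. d.

**4. Dantzig bases and thresholds.** Choose $p+1$ *main* rows, numbered $0,\dots,p$, and $q+1$ *main* columns, numbered $0,\dots,q$. They form the *main block*. The remaining lines are called *outer*. A node $g=(r,s)$ in an outer row and an outer column is called a *gate*.

A *cell* is a pair $(a,b)$ with $1\le a\le p$ and $1\le b\le q$. With any matrix $C$ we associate one number for each cell and one for each gate:

$$y_{ab}=c_{ab}-c_{a-1,b}-c_{a,b-1}+c_{a-1,b-1},\qquad t_g=c_{rs}-c_{r0}-c_{0s}+c_{00}. \tag{2}$$

The numbers associated with $C'$ are denoted by $y',t'$. We write $y(e)$ for the value at a cell $e$ and $y(S)$ for the sum over a set $S$, and similarly for other functions.

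A *diagram* is a set $\lambda$ of cells which, together with $(a,b)$, contains every cell $(a',b')$ with $a'\le a$ and $b'\le b$. Let $\lambda_1\ge\dots\ge\lambda_p$ be its row lengths, and put $\lambda_0=q$, $\lambda_{p+1}=0$. The nodes

$$B(\lambda)=\{(i,j):\ 0\le i\le p,\ \lambda_{i+1}\le j\le\lambda_i\}$$

form a step line from $(0,q)$ to $(p,0)$, and hence a basis of the main block. Up to reversal of the columns, it is a Dantzig basis in the sense of [7]. Its zero matrix is

$$c^{B(\lambda)}_{ij}=\sum_{\substack{(a,b)\in\lambda\\ a>i,\ b>j}}y_{ab}+\sum_{\substack{(a,b)\notin\lambda\\ a\le i,\ b\le j}}y_{ab}. \tag{3}$$

Indeed, both sums are empty on $B(\lambda)$. The right side also has the same second differences $y_{ab}$ as $C$, so it differs from $c_{ij}$ by an expression $u_i+v_j$.

It follows that $c_{00}^{B(\lambda)}=y(\lambda)$, and that $B(\lambda)$ is optimal for the main block whenever all $y_{ab}$ are positive.

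For a gate $g=(r,s)$, put $B(\lambda,g)=B(\lambda)+(r,0)+(0,s)$. This is a basis of the main block enlarged by row $r$ and column $s$. Computing the cycle sum $t_g$ in its zero matrix, we obtain

$$c_{g}^{B(\lambda,g)}=t_g-y(\lambda). \tag{4}$$

THEOREM 3. *Let positive numbers $y_{ab}$ and real numbers $t_g$ be given. There is a matrix $C$ of property A such that every matrix $C'$ representing $C$ satisfies*

$$\operatorname{sgn}\big(t'_g-y'(\lambda)\big)=\operatorname{sgn}\big(t_g-y(\lambda)\big)$$

*for all gates $g$ and diagrams $\lambda$ with $t_g\ne y(\lambda)$.*

Proof. On the main block put $c_{ij}=\sum_{a\le i,\,b\le j}y_{ab}$. For outer $r$ and $s$, put $c_{r0}=c_{0s}=0$ and $c_{rs}=t_{(r,s)}$. Give all other entries the value $K$. Then (2) holds.

Consider the zero matrix of $B(\lambda,g)$. By (3), its nonbasic entries in the main block are positive. Each of its other nonbasic entries, except the one at $g$, equals $K$ plus a number independent of $K$. Choose $K$ so that these entries are positive for all $\lambda$ and $g$.

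Now perturb $C$ to a matrix of property A. Make the perturbation so small that all these entries remain positive and the nonzero numbers (4) keep their signs.

Let $C'$ represent $C$. If $t_g>y(\lambda)$, then $B(\lambda,g)$ is optimal for its submatrix of $C$. Theorem 1 and (4) give $t'_g>y'(\lambda)$.

If $t_g<y(\lambda)$, this basis is not optimal. By theorem 1, its zero matrix for $C'$ has a negative entry. However, $B(\lambda)+(r,0)$ and $B(\lambda)+(0,s)$ are optimal for their respective submatrices of $C$, and hence of $C'$. The negative entry can therefore only be at $g$, which gives $t'_g<y'(\lambda)$. Q. e. d.

**5. An auxiliary system of equations.** As in [8] and [2], the growth below comes from the large coefficients that appear when a parity function is expanded in products of its variables. We alternate between two copies of the unknowns, so that all coefficients of the system are 0 or 1.

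THEOREM 4. *Let $\Delta$ be a finite set with at least six elements, and put $k=\lfloor|\Delta|/2\rfloor-1$. There exist elements $e,e^*\in\Delta$, a family $\mathcal S$ of subsets of $\Delta$, and a number $\gamma\ge2^{k\log k-4k}$ with the following property. The system*

$$x(S)=0\quad\text{for all } S\in\mathcal S \tag{5}$$

*has a solution for each prescribed value of $x(e)$, and every solution satisfies $x(e^*)=\gamma\,x(e)$.*

Proof. Name $2k+2$ elements of $\Delta$ as $e$, $e^*$ and $(u,\nu)$, where $0\le u<k$ and $\nu\in\{1,2\}$. If an element is left over, it will belong to no set of $\mathcal S$.

Identify an integer with the set of positions of the ones in its binary expansion. Thus $|u|$ is the number of ones, and $\beta\subseteq\alpha$ implies $\beta\le\alpha$. For $0\le\alpha<k$ put

$$Z^\nu_\alpha=\{(u,\nu):u\supseteq\alpha\},\qquad O^\nu_\alpha=\{(u,\nu):|u\cap\alpha|\text{ odd}\},\qquad \bar O^\nu_\alpha=Z^\nu_0\setminus O^\nu_\alpha .$$

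The sums $x(Z_\alpha^\nu)$ arise from the unknowns $x(u,\nu)$ by a triangular transformation with unit diagonal, so they can be prescribed arbitrarily. By the binomial theorem, $\sum_{\emptyset\ne\beta\subseteq u\cap\alpha}(-2)^{|\beta|-1}$ equals 1 if $|u\cap\alpha|$ is odd and 0 otherwise. Hence

$$x(O^\nu_\alpha)=\sum_{\emptyset\ne\beta\subseteq\alpha}(-2)^{|\beta|-1}x(Z^\nu_\beta). \tag{6}$$

List the pairs $(\alpha,\nu)$ with $\alpha\ge1$ in the order

$$(1,1),\ (1,2),\ (2,1),\ (2,2),\ \dots,\ (k-1,2).$$

Denote the $l$-th pair by $(\alpha_l,\nu_l)$ and its three sets by $Z_l,O_l,\bar O_l$, where $1\le l\le L=2k-2$. Let $\mathcal S$ consist of

$$Z^1_0,\qquad Z^2_0,\qquad \{e\}\cup Z_1,\qquad O_L\cup\{e^*\},$$

together with one set for each $l=2,\dots,L$, namely

$$Z_l\cup\bar O_{l-1}\ \text{ if } |\alpha_l| \text{ is odd},\qquad Z_l\cup O_{l-1}\ \text{ if } |\alpha_l| \text{ is even}.$$

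These unions are disjoint, since $\nu_l\ne\nu_{l-1}$.

The equations $x(Z_0^\nu)=0$ give $x(\bar O_l)=-x(O_l)$. Put $\zeta_l=(-1)^{|\alpha_l|}x(Z_l)$ and $\sigma_l=-x(O_l)$. The other equations of (5) then become

$$\zeta_1=x(e),\qquad \zeta_l=\sigma_{l-1}\quad(2\le l\le L),\qquad x(e^*)=\sigma_L,$$

and (6) becomes

$$\sigma_l=\sum_{j:\ \nu_j=\nu_l,\ \alpha_j\subseteq\alpha_l}2^{|\alpha_j|-1}\zeta_j .$$

Only indices $j\le l$ occur in this sum. So $x(e)$ may be chosen freely, and it determines $\zeta_1,\sigma_1,\zeta_2,\dots,\sigma_L$ successively and linearly.

For $x(e)=1$ all these numbers are positive, and $\sigma_l\ge2^{|\alpha_l|-1}\zeta_l$. Consequently $x(e^*)=\gamma x(e)$, where

$$\log\gamma\ge2\sum_{\alpha=1}^{k-1}(|\alpha|-1).$$

Among $0,\dots,k-1$, the binary digit of value $2^b$ equals one at least $(k-2^b)/2$ times. Summing over $0\le b<\lceil\log k\rceil$ gives $\sum|\alpha|\ge\frac12k\log k-k$. Therefore $\log\gamma\ge k\log k-4k$. Q. e. d.

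For example, let $k=4$ and $x(e)=1$. The two copies take the values $(3,-2,-2,1)$ and $(6,-5,-5,4)$, and $x(e^*)=10$.

**6. A system of diagrams and its properties.** In this section and the next, $m$ is larger than a suitable absolute constant. Put

$$R=\lceil\sqrt m\,\rceil,\qquad R'=\lceil8n/R\rceil,\qquad p=m-R-1,\qquad q=n-R'-1 .$$

There are $RR'\ge8n$ gates. Put also $P=p-R-2$ and $Q=q-R-1$. Then

$$P=m\big(1-O(m^{-1/2})\big),\qquad Q=n\big(1-O(m^{-1/2})\big). \tag{7}$$

We distinguish the following cells:

- the *inner* cells $(a,b)$ with $2\le a\le P+1$ and $2\le b\le Q+1$;
- the hook $\Lambda$, consisting of the cells $(a,1)$ with $a\le P+1$ and $(1,b)$ with $b\le Q+1$;
- the cells $\rho_i=(1,Q+1+i)$, $1\le i\le R$, which complete the first row;
- the cells $\omega=(P+2,1)$ and $\kappa_j=(P+2+j,1)$, $1\le j\le R$, which complete the first column.

Let $\mu$ be a set of inner cells such that $\Lambda\cup\mu$ is a diagram. For $0\le i,j\le R$, the set

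$$[\mu,i,j]=\Lambda\cup\mu\cup\{\omega\}\cup\{\rho_1,\dots,\rho_i\}\cup\{\kappa_1,\dots,\kappa_j\}$$

is again a diagram. The cells $\rho_i$ and $\kappa_j$ will compensate for differences in the size of $\mu$, so that one gate can serve a whole system (5).

A *diagonal* is a nonempty set consisting of all inner cells with a given value of $a+b$. Apart from the first five and the last five, every diagonal has at least six cells. Denote these longer diagonals, in order, by $\Delta_1,\dots,\Delta_D$. Together they contain $PQ-30$ cells, and $D\le2n$.

Let $\mu_d$ be the set of all inner cells on the diagonals before $\Delta_d$, including the short ones. Apply theorem 4 to $\Delta_d$, obtaining $k_d,e_d,e_d^*,\mathcal S_d,\gamma_d$, and put

$$G=\gamma_1\gamma_2\cdots\gamma_D .$$

For $S\subseteq\Delta_d$ we have $|S|\le m\le R^2$. Write $R^2-|S|=i+Rj$ with $0\le i<R$ and $0\le j\le R$, and define

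$$\lambda^d(S)=[\mu_d\cup S,\ i,\ j].$$

PROCEDURE 1. Form the following groups of diagrams, and assign a separate gate to each group.

a. For each $i=1,\dots,R$: the pair $[\emptyset,i,0]$ and $[\{(2,2)\},i-1,0]$.

b. For each $j=1,\dots,R$: the pair $[\emptyset,0,j]$ and $[\emptyset,R,j-1]$.

c. For each $d=1,\dots,D$: the diagram $\lambda^d(\emptyset)$ together with all $\lambda^d(S)$, $S\in\mathcal S_d$.

d. For each $d=1,\dots,D-1$: the pair $[\mu_{d+1}\cup\{e_{d+1}\},0,0]$ and $[\mu_{d+1}\setminus\{e_d^*\},2,0]$.

Regard $y$ and $t$ as independent real variables. Let $\mathcal F$ be the set of linear forms $t_g-y(\lambda)$, where $\lambda$ belongs to the group with gate $g$. Let $V$ be the space on which all these forms vanish. With $g_1$ the gate of group c for $d=1$, define two further forms:

$$F_0=t_{g_1}-y\big(\lambda^1(\{e_1\})\big),\qquad w=y(e_D^*)-y(\rho_1).$$

Finally, let $y^0$ equal $\frac12$ at $\omega$, $R$ at each $\kappa_j$, and 1 at every other cell.

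THEOREM 5. *The form $F_0$ does not vanish identically on $V$, and $w=(-1)^DGF_0$ on $V$. There is a point $(y^0,t^0)\in V$, and $F_0$ vanishes at every such point.*

Proof. Different groups have different gates. Hence $y$ extends to a point of $V$ if and only if $y(\lambda)$ is constant within each group. Put $z=y(\rho_1)$, and put $x(e)=y(e)-z$ for inner cells $e$.

Constancy in the groups a and b means that

$$y(\rho_i)=y_{22}=z,\qquad y(\kappa_j)=Rz\qquad(1\le i,j\le R). \tag{8}$$

Given (8), for every $S\subseteq\Delta_d$ we have

$$y(\lambda^d(S))=y(\Lambda\cup\mu_d\cup\{\omega\})+R^2z+x(S). \tag{9}$$

Constancy in the groups c and d then means that

$$x(S)=0\quad(S\in\mathcal S_d,\ d\le D),\qquad x(e_d^*)+x(e_{d+1})=0\quad(d<D). \tag{10}$$

On $V$, formula (9) gives $F_0=-x(e_1)$. Theorem 4 and (10) give

$$w=x(e_D^*)=(-1)^{D-1}G\,x(e_1)=(-1)^DGF_0 .$$

By theorem 4 we can solve (10) one diagonal at a time, starting from $x(e_1)=1$. This is compatible with (8), since $(2,2)$ lies on none of the $\Delta_d$. So $F_0\ne0$ at some point of $V$.

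Lastly, $y^0$ satisfies (8) and (10) with $z=1$ and $x=0$. Q. e. d.

The values of $t^0$ at the unused gates are still free. We choose them as follows.

PROCEDURE 2.

a. At one unused gate put $t^0_g=y^0(\Lambda\cup\mu_D)+\frac54$. At the point $(y^0,t^0)$ we then have

$$y(\Lambda\cup\mu_D\cup\{e_D^*\})<t_g<y(\Lambda\cup\mu_D\cup\{\rho_1,\omega\}). \tag{11}$$

b. For each diagonal $\Delta$, including the short ones, take another unused gate. Let $\mu$ be the union of the preceding diagonals, and put $t^0_g=y^0(\Lambda\cup\mu)+\frac34$. At $(y^0,t^0)$ we then have

$$y(\Lambda\cup\mu\cup\{\omega\})<t_g<y(\Lambda\cup\mu\cup\{e\})\quad\text{for all } e\in\Delta. \tag{12}$$

c. At any remaining gate put $t_g^0=0$.

All sets in (11) and (12) are diagrams. The two procedures require at most $2R+3(P+Q)\le8n$ gates, so enough gates are available.

**7. The lower bound.**

THEOREM 6. *There is an absolute constant $m_0$ such that, for all $n\ge m\ge m_0$, some $m\times n$ matrix $C$ of property A has the following property. In every integer matrix representing $C$, all but at most $13n\sqrt m$ entries have modulus greater than $(\sqrt m/10)^{mn}$.*

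Proof. *Step 1. Choice of $C$.* Select from $\mathcal F$ a maximal linearly independent set $F_1,\dots,F_N$. A linear form vanishes on $V$ exactly when it is a combination of these forms. By theorem 5, therefore, $F_0,F_1,\dots,F_N$ are linearly independent, and

$$w=\theta_0F_0+\theta_1F_1+\dots+\theta_NF_N,\qquad|\theta_0|=G .$$

By independence, there is a point $(y^1,t^1)$ at which $F_i=\operatorname{sgn}\theta_i$ for every $i$. Put

$$(y,t)=(y^0,t^0)+\varepsilon\,(y^1,t^1),$$

where $\varepsilon>0$ is so small that $y$ is positive and (11), (12) remain true. All the $F_i$ vanish at $(y^0,t^0)$, so $F_i(y,t)=\varepsilon\operatorname{sgn}\theta_i$. Let $C$ be the matrix given by theorem 3 for $(y,t)$.

*Step 2. All inner cells are large.* Let $C'$ be an integer matrix representing $C$. Each $F_i$ has the form $t_g-y(\lambda)$. By theorem 3, whenever $\theta_i\ne0$, the number $F_i(y',t')$ is a nonzero integer with the sign of $\theta_i$. Hence

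$$y'(e_D^*)-y'(\rho_1)=\sum_i\theta_iF_i(y',t')\ge\sum_i|\theta_i|\ge G .$$

Theorem 3 also shows that $(y',t')$ satisfies (11) and (12). From (11) we get $y'(\omega)>G$. From (12) we then get

$$y'(e)>G\quad\text{for every inner cell } e. \tag{13}$$

*Step 3. Almost all entries are large.* Call an entry of $C'$ *small* if its modulus is at most $G/4$. For $1\le i<i'\le P+1$ and $1\le j<j'\le Q+1$, the number

$$c'_{i'j'}-c'_{ij'}-c'_{i'j}+c'_{ij}$$

is the sum of $y'$ over a nonempty set of inner cells. By (13) it exceeds $G$. Thus, in the block with rows $1,\dots,P+1$ and columns $1,\dots,Q+1$, no four small entries form a rectangle.

We count as in [9]. Let $s_j$ be the number of small entries in column $j$ of this block. Two rows have small entries together in at most one column, so $\sum s_j(s_j-1)\le m^2$. Applying the Cauchy–Schwarz inequality to the numbers $\max(s_j-1,0)$, we obtain

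$$\sum s_j\le n+m\sqrt n\le n+n\sqrt m .$$

The number of entries outside the block is at most

$$(2R+2)n+(R'+R+1)m\le11n\sqrt m+7n .$$

For $m\ge64$ there are therefore at most $13n\sqrt m$ small entries in all.

*Step 4. The size of $G$.* Put $T=\sum k_d$. Since $k_d\ge(|\Delta_d|-3)/2$, formula (7) gives

$$T\ge\frac{PQ-30-3D}2=\frac{mn}2\big(1-O(m^{-1/2})\big).$$

By theorem 4, the convexity of $k\log k$ and the inequality $D\le2n$,

$$\log G\ \ge\ T\Big(\log\frac T{2n}-4\Big)\ \ge\ mn\Big(\frac12\log m-3-O\Big(\frac{\log m}{\sqrt m}\Big)\Big).$$

As $\log10>3$, we have $G/4\ge(\sqrt m/10)^{mn}$ for all sufficiently large $m$, uniformly in $n\ge m$. Q. e. d.

Theorems 2 and 6 prove (1). They also give the next two corollaries, in which the lower estimates for $m<m_0$ are absorbed by the error terms.

COROLLARY 1. *For $2\le m\le n$,*

$$\log H(m,n)=\tfrac12\,mn\log m+O(mn).$$

Define the *length* of an integer matrix $C'$ as $\sum\log(1+|c'_{ij}|)$.

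COROLLARY 2. *For $2\le m\le n$, the maximum over all $m\times n$ matrices $C$ of the least length of an integer matrix representing $C$ is*

$$\tfrac12\,m^2n^2\log m+O(m^2n^2).$$

**8. Matrices with few rows.** For $m=2$ the optimal bases depend only on the order of the differences $c_{1j}-c_{2j}$, so $H(2,n)\le n$. With one more row the growth is exponential.

THEOREM 7. *Let $3\le m\le n$, $n\ge7$ and $L=\lfloor(n-4)/3\rfloor$. Then $H(m,n)\ge2^{L-2}$.*

Proof. Put $\xi_0=0$ and $\xi_i=4^i$ for $i\ge1$. In the first three rows place the $3L+4$ columns

$$X_i=(\xi_i,0,K)^T,\quad Y_i=(K,\xi_i,0)^T\quad(0\le i\le L+1),\qquad Z_l=(3\cdot4^l,K,0)^T\quad(1\le l\le L),$$

where $K$ is large. Fill the rest of the matrix with zeros, and perturb it slightly to a matrix $C$ of property A.

Let $C'$ be an integer matrix representing $C$, and put

$$x_i=c'_{1X_i}-c'_{2X_i},\qquad y_j=c'_{2Y_j}-c'_{3Y_j},\qquad z_l=c'_{1Z_l}-c'_{3Z_l}.$$

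In the $3\times3$ submatrix on $X_i,Y_j,Z_l$, the six nodes not given the value $K$ form a cycle. Its sum in $C'$ is $x_i+y_j-z_l$. Since $K$ is large, deleting a suitable node of this cycle leaves an optimal basis of the submatrix of $C$. By theorem 1, the cycle sum has the same sign in $C$ and $C'$. Thus, for $1\le l\le L$,

$$x_{l+1}+y_0>z_l>x_l+y_l,\qquad x_0+y_{l+1}>z_l .$$

The same argument for $2\times2$ submatrices gives $x_1>x_0$ and $y_1>y_0$.

The integers $s_l=x_l+y_l-x_0-y_0$ therefore satisfy $s_1\ge2$ and $s_{l+1}>2s_l$. Hence $s_{L+1}\ge2^{L+1}$. Since $s_{L+1}$ is a signed sum of eight entries of $C'$, one of them has modulus at least $2^{L-2}$. Q. e. d.

Using theorem 7 for $m<m_0$ and theorem 6 for larger $m$ (we may take $m_0\ge400$), together with theorem 2, we obtain

COROLLARY 3. *For $3\le m\le n$ and $n\ge13$, $\ \log H(m,n)=\Theta(mn\log m)$.*

**9. The perturbation matrix and general cost matrices.** For $h\ge2$, the sign of a cycle sum of the matrix $E$ of [7] is decided by the largest entry on the cycle. So $E$ is represented by a matrix with entries $2,4,\dots,2^{mn}$, however the nodes are numbered. For large $m$, the matrices of theorem 6 need about $\frac12\log m$ times as many digits in their largest entry.

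REMARK 1. Suppose that, for every $M$, each optimal solution of $(C',M)$ is optimal for $(C,M)$. Then $C'$ represents $C$. Indeed, let $B$ be an optimal basis of $C'$, and let $M$ consist of the line sums of the zero-one matrix with support $B$. This matrix solves $(C',M)$, and hence $(C,M)$. By complementary slackness, $B$ is optimal for $C$. Theorem 6 thus applies to every replacement of the costs by integers that is valid for all supplies and demands, whatever time is spent in computing it.

REMARK 2. In theorem 6, integrality was used only to bound the nonzero cycle sums $F_i(y',t')$ away from zero. Let $C'$ be any real matrix representing the same $C$. The proof shows that its least nonzero cycle sum has modulus at most $(10/\sqrt m)^{mn}\max|c'_{ij}|$. The same bound therefore holds for the number $d$ of [7, formula (5)], which limits the size of the perturbation.

REMARK 3. The optimal bases of a matrix of property A are the maximal simplices of the regular triangulation of a product of two simplices with heights $c_{ij}$. These triangulations are also the combinatorial types of generic tropical point configurations [4], [12]. Hence (1) and corollary 2 also describe the integer heights, or integer tropical coordinates, needed to realize all of them.

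We have not determined whether $H(n,n)^{1/n^2}/\sqrt n$ converges. By (1), its limit points lie between $1/10$ and $\sqrt2$.

**References**

[1] X. Allamigeon, Y. Chen, S. Gaubert and X. Goaoc, *The number of tropical order types and coherent matching fields*, arXiv:2610.40622 (2026).

[2] N. Alon and V. H. Vu, *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, J. Combin. Theory Ser. A 79 (1997), pp. 133–160.

[3] A. Bernstein, G. Bodwin and N. Wein, *Are there graphs whose shortest path structure requires large edge weights?*, arXiv:2308.13054 (2023).

[4] M. Develin and B. Sturmfels, *Tropical convexity*, Doc. Math. 9 (2004), pp. 1–27.

[5] F. Eisenbrand, C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin and S. Onn, *Reducibility bounds of objective functions over the integers*, Oper. Res. Lett. 51 (2023).

[6] A. Frank and É. Tardos, *An application of simultaneous Diophantine approximation in combinatorial optimization*, Combinatorica 7 (1987), pp. 49–65.

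[7] W. Grabowski and W. Szwarc, *Optimum transportation bases*, Zastosow. Matem. 9 (1968), no. 4.

[8] J. Håstad, *On the size of weights for threshold gates*, SIAM J. Discrete Math. 7 (1994), pp. 484–492.

[9] T. Kővári, V. T. Sós and P. Turán, *On a problem of K. Zarankiewicz*, Colloq. Math. 3 (1954), pp. 50–57.

[10] G. Loho, M. Maat and M. Skomra, *Cycle patterns and mean payoff games*, preprint (2025).

[11] S. Muroga, I. Toda and S. Takasu, *Theory of majority decision elements*, J. Franklin Inst. 271 (1961), pp. 376–418.

[12] F. Santos, *The Cayley trick and triangulations of products of simplices*, Contemp. Math. 374 (2005), pp. 151–177.

**SUMMARY**

Let $2\le m\le n$. Every $m\times n$ transportation cost matrix has the same optimal bases as an integer matrix with entries of modulus at most $(2m+1)^{(m-1)(n-1)/2}$. We show that, for $m$ larger than an absolute constant, this estimate is sharp up to a constant factor in the base. For such $m$ there is a cost matrix $C$ with the following property: if all optimal bases of an integer matrix are optimal for $C$, then all but at most $13n\sqrt m$ of its entries exceed $(\sqrt m/10)^{mn}$ in modulus.
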